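\documentclass[reprint,nofootinbib,amsmath,amssymb,aps,prd]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}[1]{\left\langle #1\right\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Oll}{\Omega_{\ell\ell}}
\newcommand{\pf}[1]{\par\noindent\underline{Proof of statement #1:}}

\begin{document}

\title{On the Most Informative Exact Likelihood for the Angular Power Spectrum of the Stochastic Gravitational-Wave Background}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the sky map of the stochastic gravitational-wave background is treated as fixed, the distribution of the usual angular power estimator depends on the phases of the map as well as on its power. It is asked here which statistics have a distribution indexed by the power alone. For a Gaussian map with any known, invertible Fisher matrix, the question is answered completely at each multipole. Unless the noise in that multipole is white, no nonconstant deterministic function of the map qualifies. An explicit Poisson randomization of the usual estimator does, and every other qualifying statistic can be generated from it. Its density has monotone likelihood ratio and, for a complex Gaussian map, is a finite mixture of noncentral $\chi^2$ densities. For the whole spectrum, a most informative statistic exists if and only if the Fisher matrix does not couple different multipoles. In the coupled case, exact joint likelihoods are constructed and the attainable strong-signal variances are characterized. Confidence regions and goodness-of-fit tests valid at every observation time and signal strength follow.
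\end{abstract}

\maketitle

\section{Introduction}

Models of anisotropy in the stochastic gravitational-wave background (SGWB) are usually stated as predictions for the angular power spectrum $A_\ell$ \cite{Cusin}. Detector networks measure the spherical harmonic coefficients $a_{\ell m}$, with errors that are correlated and very unequal across modes \cite{Thrane,O3}. Comparing the two calls for a sampling distribution indexed by $A_\ell$.

The distributions in current use are approximate. Agarwal \emph{et al.}\ \cite{Agarwal} obtain a $\chi^2$ null distribution for white noise and fit its degrees of freedom otherwise. Floden \emph{et al.}\ \cite{Floden} use a Gaussian likelihood and list it among the limitations of their method. Exact distributions are available for cosmological fields when the sky itself is assumed to be Gaussian \cite{Upham}. Zhang \emph{et al.}\ \cite{Zhang} avoid that assumption by treating the $a_{\ell m}$ as fixed. They show that the estimator $\hat A_\ell$ has a generalized $\chi^2$ distribution and, lacking a closed form for it, develop tests that are asymptotic in the number of data segments (see also \cite{Algeri}).

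Their formulas reveal a second obstacle. The noncentrality parameters and the variance of $\hat A_\ell$ involve the individual $a_{\ell m}$. Two skies with the same spectrum therefore give different distributions, so even an exact density for $\hat A_\ell$ would not be a likelihood for $A_\ell$. This raises the question studied here: \emph{does any statistic have a distribution that depends on a fixed sky only through its angular power, and is there a best one?}

Such statistics are called parameter-oriented by Basu \cite{Basu}, and in general none is best. For a Gaussian mean with a linear nuisance parameter there is a best one, a fact recently exploited by Hallin, Werker, and Zhou \cite{Hallin}. Here the nuisance parameter ranges over a sphere. With white noise it is removed by rotational invariance, and Hsu's theorem \cite{Hsu} is the classical optimality result for tests whose power depends only on a noncentrality parameter. With a general Fisher matrix, rotations do not preserve the model. It is shown below that a best statistic nevertheless exists at each multipole.

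The construction uses two known ingredients: the noncentral $\chi^2$ distribution with zero degrees of freedom \cite{Siegel} and the additivity of squared Bessel processes \cite{Shiga}. To our knowledge, their use to eliminate the phases, the optimality of the result, and the criterion for the whole spectrum are new.

Sec.~\ref{sec:model} formulates the problem. Sec.~\ref{sec:methods} describes the statistic, its optimality, and its cost. Sec.~\ref{sec:test} applies it to spectral models. Formal statements and proofs are given in the appendices.

\section{Sky Maps and Phase-Free Statistics}\label{sec:model}

Write the unregularized clean map in real coordinates as
\begin{equation}\label{eq:model}
X=(X_1,\dots,X_L)\sim\N(a,\Omega),\qquad X_\ell\in\mathbb R^{d_\ell}.
\end{equation}
The sky $a=(a_1,\dots,a_L)$ is fixed and unrestricted. The covariance $\Omega$ is known and positive definite, with blocks $\Omega_{\ell\ell'}$. The parameters of interest are
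\begin{equation}
q_\ell=\|a_\ell\|^2=(2\ell+1)A_\ell ,
\end{equation}
and the unit vectors $a_\ell/\|a_\ell\|$ will be called the \emph{phases}.

Two conventions are covered. In the \emph{complex model} of \cite{Zhang}, the map is circular complex Gaussian with covariance $\Gamma^{-1}$, where $\Gamma$ is the Fisher matrix. Then $d_\ell=4\ell+2$, and the eigenvalues of $\Oll$ are half those of $(\Gamma^{-1})_{\ell\ell}$, each repeated twice. In the \emph{real model}, the constraint $a_{\ell,-m}=(-1)^ma_{\ell m}^*$ is imposed and $d_\ell=2\ell+1$. The monopole and additional frequency bands may be included as further blocks.

The usual estimator is $\hat A_\ell=(\|X_\ell\|^2-\tr\Oll)/(2\ell+1)$. Its dependence on the phases is visible in
\begin{equation}\label{eq:varX}
\Var\|X_\ell\|^2=4a_\ell^T\Oll a_\ell+2\tr\Oll^2 .
\end{equation}

A \emph{statistic} $T$ may use $X$ and independent random numbers. Formally, it is a Markov kernel from the map to a standard Borel space. If the run is divided into segments, the pooled map $X$ is sufficient, so functions of the segment maps are statistics in this sense. So are functions of the dirty map or of a regularized map.

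Call $T$ \emph{phase-free for $A_\ell$} if its distribution depends on $a$ only through $q_\ell$. Call it \emph{phase-free for the spectrum} if its distribution depends only on $(q_1,\dots,q_L)$. These are the statistics whose distribution is a likelihood for the power without any prior on the phases.

Following Blackwell \cite{Blackwell}, $T'$ is a \emph{garbling} of $T$ if a single Markov kernel, applied to $T$, reproduces the distribution of $T'$ for every $a$. In that case $T$ does at least as well as $T'$ in every decision problem. A phase-free statistic is \emph{most informative} if all other phase-free statistics are garblings of it.

\section{Statistical Methods}\label{sec:methods}

\subsection{A statistic with an exact likelihood}

Fix $\ell$ and write $d=d_\ell$ and $q=q_\ell$. Let
\begin{equation}
\lambda=c_1\ge\dots\ge c_d>0,\qquad \delta_i=\lambda-c_i,
\end{equation}
where the $c_i$ are the eigenvalues of $\Oll$. Let $x_1,\dots,x_d$ be the coordinates of $X_\ell$ in a corresponding orthonormal eigenbasis. If $\delta_i=0$, set $W_i=x_i^2$. Otherwise draw, independently over $i$,
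\begin{equation}
J_i\sim{\rm Poisson}\Bigl(\frac{x_i^2}{2\delta_i}\Bigr),\qquad W_i\sim\delta_i\,\chi^2_{2J_i},
\end{equation}
with $\chi_0^2=0$. The proposed statistic is
\begin{equation}\label{eq:Y}
Y_\ell=W_1+\dots+W_d .
\end{equation}
It satisfies $\E{Y_\ell\mid X}=\|X_\ell\|^2$. Hence $(Y_\ell-\tr\Oll)/(2\ell+1)$ is unbiased for $A_\ell$, and its average over the randomization is $\hat A_\ell$.

Appendix~\ref{app:law} shows that, for $u\ge0$,
\begin{equation}\label{eq:LT}
\E{e^{-uY_\ell}}=\exp\Bigl(-\frac{qu}{1+2\lambda u}\Bigr)\prod_{i=1}^d\Bigl(\frac{1+2\delta_iu}{1+2\lambda u}\Bigr)^{1/2},
\end{equation}
which is free of the phases. To invert this transform, denote the noncentral $\chi^2$ density by
\[
f_\nu(t;\eta)=\tfrac12e^{-(t+\eta)/2}(t/\eta)^{\nu/4-1/2}I_{\nu/2-1}(\sqrt{\eta t}),
\]
with the usual limit at $\eta=0$. If $r$ is the multiplicity of $\lambda$, then $Y_\ell$ has density
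\begin{equation}\label{eq:density}
\begin{split}
p(y;q)&=\frac1\lambda\sum_{k\ge0}w_k\,f_{r+2k}\Bigl(\frac y\lambda;\frac q\lambda\Bigr),\\
\sum_{k\ge0}w_kz^k&=\prod_{i>r}\Bigl(\frac{\delta_i+c_iz}{\lambda}\Bigr)^{1/2}.
\end{split}
\end{equation}
In the real model the $w_k$ may be negative, but the series for $p$ converges factorially fast. In the complex model the square roots pair up, and the density is a mixture of at most $2\ell+1$ terms:
\begin{equation}\label{eq:mixture}
\frac{Y_\ell}{\lambda}\sim\chi^2_{2M}\Bigl(\frac q\lambda\Bigr),\qquad M=\sum_{j=1}^{2\ell+1}{\rm Bernoulli}(\rho_j).
\end{equation}
The Bernoulli variables are independent, and the $\rho_j$ are the eigenvalues of $(\Gamma^{-1})_{\ell\ell}$ divided by the largest one.

For example, take a dipole with $\rho=(1,\frac12,\frac1{10})$. At fixed power, the signal term in Eq.~\eqref{eq:varX} varies by a factor of ten with the phases. The density of $Y_1/\lambda$ is $0.45f_2+0.50f_4+0.05f_6$, with noncentrality $q/\lambda$, for all of these skies.

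\subsection{Optimality}

The main result, Theorem~\ref{thm:main} of Appendix~\ref{app:main}, is the converse of Eq.~\eqref{eq:LT}:
\begin{quote}
\emph{A statistic is phase-free for $A_\ell$ if and only if it can be generated from $Y_\ell$ without further access to the data.}
\end{quote}
Thus Eq.~\eqref{eq:density} is the most informative exact likelihood for $A_\ell$. The competing statistic may use every multipole and every segment, and no moment or smoothness condition is placed on it.

The idea of the proof is that $Y_\ell=x_1^2$ involves no randomization when the map lies along the noisiest mode. The behavior of a competitor on that axis therefore dictates how $Y_\ell$ should be processed. The axis has probability zero, so the work lies in showing that it determines the competitor everywhere. This is done by transferring the noise in the other modes to the first one in a way that no phase-free statistic can detect.

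The theorem has two further parts. First, randomization cannot be avoided: if $\Oll$ is not a multiple of the identity, every deterministic function of $X$ that is phase-free for $A_\ell$ is constant. Second, one-sided tests based on $Y_\ell$ are uniformly most powerful among tests whose power depends only on $A_\ell$. This is an analog of Hsu's theorem for arbitrary known covariance. If $F(\cdot\,;q)$ is the distribution function of $Y_\ell$, the corresponding upper confidence set $\{q:F(Y_\ell;q)\ge\alpha\}$ has coverage exactly $1-\alpha$ for every sky.

\subsection{The cost of exactness}

From Eq.~\eqref{eq:LT},
\begin{equation}\label{eq:varY}
\Var Y_\ell=4\lambda q+2\sum_ic_i(2\lambda-c_i).
\end{equation}
This exceeds the maximum of Eq.~\eqref{eq:varX} over the phases by $4\sum_ic_i\delta_i$. The excess does not grow with the signal, and it receives little from modes whose noise is either close to $\lambda$ or far below it. The simpler device of adding Gaussian noise until the covariance is $\lambda I$ also removes the phases, but it costs a further $2\sum_i\delta_i^2$.

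Splitting the data, as asymptotic tests require, has its own cost. Appendix~\ref{app:seg} compares Eq.~\eqref{eq:varY} with the variance of the average of $S$ segment estimators. If $S\ge\sqrt{2\ell+1}$, the estimator based on $Y_\ell$ has no larger worst-case variance at any value of $A_\ell$. For $S=15$ and $\ell\le8$, the values used in \cite{Zhang}, its variance at zero signal is smaller by a factor of at least $15/\sqrt{17}>3.6$. This gain comes from pooling the segments, which an exact likelihood permits.

\subsection{Several multipoles}\label{sec:joint}

If $\Omega$ is block diagonal, the $Y_\ell$ are independent and are jointly most informative. Otherwise, choose a block-diagonal matrix $D\succeq\Omega$, where $\succeq$ is the positive semidefinite order. Add independent $\N(0,D-\Omega)$ noise to $X$ and apply Eq.~\eqref{eq:Y} with $D$ in place of $\Omega$. The resulting statistics $Y^D_\ell$ are independent, so their joint likelihood is a product of densities of the form \eqref{eq:density}. One possible $D$ is the smallest multiple of $\bigoplus_\ell\Oll$ that dominates $\Omega$.

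Theorem~\ref{thm:joint} of Appendix~\ref{app:joint} shows that some choice must be made:
\begin{quote}
\emph{A most informative phase-free statistic for the spectrum exists if and only if the Fisher matrix is block diagonal in $\ell$.}
\end{quote}
It also determines the trade-off among multipoles. Jointly phase-free unbiased estimators of the $q_\ell$, with variances at most $(4v_\ell+o(1))q_\ell$ as all the powers grow, exist if and only if
\begin{equation}\label{eq:LMI}
\bigoplus_\ell v_\ell I_{d_\ell}\succeq\Omega .
\end{equation}
The statistics $Y_\ell^D$ attain every such vector $v$. Minimizing a weighted sum of these variances over all phase-free unbiased estimators is therefore a semidefinite program.

\section{Exact Inference for Spectral Models}\label{sec:test}

Consider a model $q_\ell(\theta)=(2\ell+1)A_\ell(\theta)$, with the $L$ blocks now running over all multipoles and frequency bands. Let $F_\ell$ be the distribution function of $Y_\ell^D$ and $\Phi$ that of a standard Gaussian. At the true parameter, the residuals
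\begin{equation}
Z_\ell(\theta)=\Phi^{-1}\bigl[F_\ell\bigl(Y_\ell^D;q_\ell(\theta)\bigr)\bigr]
\end{equation}
are exactly independent standard Gaussians. Hence
\begin{equation}\label{eq:region}
\Bigl\{\theta:\sum_\ell Z_\ell(\theta)^2\le\chi^2_{L,1-\alpha}\Bigr\}
\end{equation}
has coverage exactly $1-\alpha$. Rejecting the model when this set is empty gives a goodness-of-fit test of level at most $\alpha$. This holds for a single segment, at zero signal, and without smoothness or identifiability of the model. The sum of squares may be replaced by the partial-sum functionals of \cite{Zhang}, with their quantiles under independent Gaussian residuals.

The test based on Eq.~\eqref{eq:region} is consistent as $D\to0$ against any spectrum outside the closure of the model. Indeed, $Y_\ell^D\to q_\ell$ in probability. By Chebyshev's inequality, a bound on $|Z_\ell(\theta)|$ keeps $Y_\ell^D$ within a fixed number of standard deviations of its mean under $\theta$. By Eq.~\eqref{eq:varY}, this forces $q_\ell(\theta)\to q_\ell$ uniformly over the set \eqref{eq:region}.

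Random skies, whose treatment is left open in \cite{Zhang}, can be handled by conditioning. Suppose the sky is independent of the noise and its realized powers have joint distribution $\pi_\theta$. The joint density of the $Y_\ell^D$ is then
\begin{equation}
\int\prod_\ell p_\ell(y_\ell;q_\ell)\,\pi_\theta(dq),
\end{equation}
whatever the distribution of the phases. The sky need be neither Gaussian nor statistically isotropic.

\section{Summary and Discussion}

The angular power of a fixed sky has a most informative exact likelihood at each multipole. It belongs to a randomized version of the usual estimator, and it has a closed form in the complex Gaussian model. For the whole spectrum, the only obstruction to a best likelihood is coupling between multipoles.

Exactness refers to Eq.~\eqref{eq:model}, which also underlies the covariance formula of \cite{Zhang}. Calibration errors and shot noise are not included, and no detector data have been analyzed here. Since the statistic is randomized, its random seed should be fixed before the data are examined.

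The optimality holds among phase-free procedures. Their strong-signal precision is set by $\lambda$, the variance of the worst-measured mode, which is large for an ill-conditioned network. Theorem~\ref{thm:main} shows that any improvement must use a procedure whose distribution depends on the phases. Such procedures can be preferable when a model for the phases is trusted.

In the coupled case, Eq.~\eqref{eq:LMI} settles the trade-off for strong signals. A description of all the unimprovable joint likelihoods at finite signal strength remains open.

\appendix

\section{The distribution of the randomized power}\label{app:law}

In this appendix and the next, write $Y=Y_\ell$ and rescale so that $\lambda=1$.

\begin{proposition}\label{prop:law}
The statistic $Y$ has the following properties.
\begin{enumerate}
\item Eqs.~\eqref{eq:LT}--\eqref{eq:mixture} and \eqref{eq:varY} hold. Given $X_\ell=x$, the mean of $Y$ is $\|x\|^2$, its variance is $4\sum_i\delta_ix_i^2$, and its $j$th moment is a polynomial of degree $2j$ in $x$.
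\item If $q'>q$, then $p(y;q')/p(y;q)$ is nondecreasing in $y$.
\end{enumerate}
\end{proposition}

\begin{proof}
\pf{1}
The Poisson generating function gives
\begin{equation}\label{eq:condLT}
\E{e^{-uY}\mid x}=\exp\Bigl(-\sum_iu_ix_i^2\Bigr),\quad u_i=\frac u{1+2\delta_iu},
\end{equation}
and the conditional moments follow by differentiation. If $x_i\sim\N(\mu_i,c_i)$, then
\[
\E{e^{-u_ix_i^2}}=(1+2c_iu_i)^{-1/2}\exp\Bigl(-\frac{\mu_i^2u_i}{1+2c_iu_i}\Bigr).
\]
Since $1+2c_iu_i=(1+2u)/(1+2\delta_iu)$, the coefficient of $\mu_i^2$ in the exponent is $-u/(1+2u)$ for every $i$. This proves Eq.~\eqref{eq:LT}, and hence Eq.~\eqref{eq:varY}.

With $z=1/(1+2u)$, Eq.~\eqref{eq:LT} reads
\begin{equation}\label{eq:LTz}
\E{e^{-uY}}=z^{r/2}e^{q(z-1)/2}\prod_{i>r}(\delta_i+c_iz)^{1/2}.
\end{equation}
The Laplace transform of $f_\nu(\cdot\,;q)$ is $z^{\nu/2}e^{q(z-1)/2}$. The product is analytic at $z=0$, so $|w_k|$ grows at most geometrically. For large $u$, Fubini's theorem therefore allows the series \eqref{eq:density} to be transformed term by term, which identifies it as the density. Factorial convergence follows from $f_{\nu+2}(y;q)\le(y/\nu)f_\nu(y;q)$. Pairing equal eigenvalues gives Eq.~\eqref{eq:mixture}.

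\pf{2}
Put $h_0(y)=e^{y/2}p(y;0)$ and $h_{j+1}(y)=\int_0^yh_j$. Expanding $e^{qz/2}$ in Eq.~\eqref{eq:LTz} gives
\begin{equation}\label{eq:hj}
p(y;q)=e^{-(q+y)/2}\sum_{j\ge0}\frac{(q/4)^j}{j!}h_j(y).
\end{equation}
We first show that $H=h_1$ is log-concave. Results of this type are due to Yamazato and Hansen \cite{Yamazato,Hansen}; a direct argument is included.

The Laplace transform of $H$ is proportional to $s^{-1-d/2}\prod_{i>r}(s+b_i)^{1/2}$, where $b_i=c_i/(2\delta_i)$. Differentiating in $s$ yields
\[
yH(y)=\int_0^y\kappa(t)H(y-t)\,dt,
\]
where $\kappa(t)=1+\frac d2-\frac12\sum_{i>r}e^{-b_it}$. Differentiating in $y$ and using $\kappa(0)=1+r/2$ gives
\begin{equation}\label{eq:logH}
\frac{H'(y)}{H(y)}=\frac r{2y}+\frac{\int_0^y\kappa'(t)H(y-t)\,dt}{\int_0^y\kappa(t)H(y-t)\,dt}.
\end{equation}
By Eq.~\eqref{eq:density}, $H$ is $y^{r/2}$ times an entire function that is positive at zero. Thus $(\log H)''<0$ near zero. Suppose it first vanishes at $y_0$.

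The last term of Eq.~\eqref{eq:logH} is the mean of the nonincreasing function $\kappa'/\kappa$ under the density proportional to $\kappa(t)H(y-t)$ on $(0,y)$. Log-concavity of $H$ on $(0,y_0]$ makes these densities increase in likelihood ratio order for $y\le y_0$. That term is therefore nonincreasing on $(0,y_0]$. It follows that $(\log H)''(y_0)\le-r/(2y_0^2)<0$, a contradiction.

Integration preserves log-concavity, so every $h_j$ with $j\ge1$ is log-concave. Also, $h_0>0$ by Eq.~\eqref{eq:logH}. Hence $h_{j+1}/h_j=1/(\log h_{j+1})'$ is nondecreasing for all $j\ge0$. For $y<y'$, Eq.~\eqref{eq:hj} expresses $p(y;q)p(y';q')-p(y';q)p(y;q')$ as a positive combination of the terms
\[
(q^jq'^k-q^kq'^j)\bigl[h_j(y)h_k(y')-h_k(y)h_j(y')\bigr]
\]
with $j<k$. Each of them is nonnegative.
\end{proof}

\section{The characterization of phase-free statistics}\label{app:main}

Define the operators
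\[
\K g(x)=\E{g(Y)\mid X_\ell=x},\qquad \G\phi(a)=\E{\phi(X)}_a .
\]
The operator $\G$ is convolution with a Gaussian density. It multiplies Fourier transforms by a nonvanishing smooth function, so it is injective on tempered distributions. The same symbol is used for functions of a single block. Since $Y$ has a density, changing $g$ on a null set changes $\K g$ only on a null set.

\begin{theorem}\label{thm:main}
Under Eq.~\eqref{eq:model}:
\begin{enumerate}
\item A statistic $T$ is phase-free for $A_\ell$ if and only if there is a Markov kernel $R$ such that, for every Borel set $E$,
\[
\mathbb P(T\in E\mid X)=\E{R(Y_\ell,E)\mid X}\quad\text{a.s.}
\]
\item If $\Oll$ is not a multiple of the identity, every deterministic function of $X$ that is phase-free for $A_\ell$ is a.s.\ constant.
\item Among level-$\alpha$ tests of $q\le q_0$ whose power depends only on $q$, the test that rejects when $F(Y_\ell;q_0)>1-\alpha$ is uniformly most powerful. The same holds for testing $q\ge q_0$ by rejecting when $F(Y_\ell;q_0)<\alpha$.
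\item If $\Omega$ is block diagonal, then $(Y_1,\dots,Y_L)$, with independent randomizations, is most informative for the spectrum.
\end{enumerate}
\end{theorem}

Two lemmas are needed. In both, $\phi:\mathbb R^d\to[0,1]$ is measurable and $\G\phi(a)$ depends only on $q=\|a\|^2$. Coordinates are those of the eigenbasis, and $\gamma$ denotes the measure $\N(0,\Oll+I)$.

\begin{lemma}\label{lem:poly}
There are polynomials $g_k$ in one variable such that $\K g_k\to\phi$ in $L^2(\gamma)$.
\end{lemma}

\begin{proof}
Let $\gamma_0=\N(0,I)$. By Jensen's inequality, $\G$ is a contraction from $L^2(\gamma)$ to $L^2(\gamma_0)$. Let ${\rm He}_k(\cdot\,;\sigma^2)$ be the monic Hermite polynomials for variance $\sigma^2$. Their generating function shows that
\[
\G\prod_i{\rm He}_{k_i}(x_i;c_i+1)=\prod_i{\rm He}_{k_i}(a_i;1).
\]
These products are orthogonal bases of the two spaces. Hence $\G\Pi_k=\Pi_k\G$, where $\Pi_k$ is the orthogonal projection onto polynomials of degree at most $k$ in either space.

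In $L^2(\gamma_0)$, the projection commutes with orthogonal transformations. Thus $\Pi_k\G\phi$ is an invariant polynomial, that is, a polynomial in $q$. By Eq.~\eqref{eq:LT}, $\E{Y^j}$ is a monic polynomial of degree $j$ in $q$. There is consequently a polynomial $g_k$ with
\[
\G\K g_k=\E{g_k(Y)}=\Pi_k\G\phi=\G\Pi_k\phi .
\]
Injectivity gives $\K g_k=\Pi_k\phi$, which converges to $\phi$.
\end{proof}

For $0<\epsilon<c_d$, let $p^\epsilon(\cdot\,;q)$ be the density \eqref{eq:density} for the eigenvalues $(1,c_2-\epsilon,\dots,c_d-\epsilon)$. Define
\[
\phi_\epsilon(y)=\E{\phi(\pm\sqrt y,\sqrt\epsilon Z_2,\dots,\sqrt\epsilon Z_d)},
\]
where the sign is fair, the $Z_i$ are standard Gaussian, and all are independent. The function $\phi_\epsilon$ takes values in $[0,1]$ and does not involve $q$.

\begin{lemma}\label{lem:move}
For every $a$,
\begin{equation}\label{eq:move}
\G\phi(a)=\int_0^\infty\phi_\epsilon(y)\,p^\epsilon(y;q)\,dy .
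\end{equation}
Moreover, $p^\epsilon(\cdot\,;q)\to p(\cdot\,;q)$ in $L^1$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
Draw $Y^\epsilon$ from $p^\epsilon(\cdot\,;q)$, independently of the sign and the $Z_i$, and set
\[
X^\epsilon=(\pm\sqrt{Y^\epsilon},\sqrt\epsilon Z_2,\dots,\sqrt\epsilon Z_d).
\]
Apply the original randomization \eqref{eq:Y} to $X^\epsilon$. By Eq.~\eqref{eq:condLT}, the result has Laplace transform
\[
\E{e^{-uY^\epsilon}}\prod_{i\ge2}\Bigl(\frac{1+2\delta_iu}{1+2(\delta_i+\epsilon)u}\Bigr)^{1/2}.
\]
The first factor is Eq.~\eqref{eq:LT} with $\delta_i+\epsilon$ in place of $\delta_i$ for $i\ge2$. The whole expression therefore equals $\E{e^{-uY}}$. In particular,
\begin{equation}\label{eq:polyid}
\E{\K g_k(X^\epsilon)}=\E{\K g_k(X_\ell)}_a\quad\text{for all }k.
\end{equation}
By Lemma~\ref{lem:poly}, Eq.~\eqref{eq:move} follows on letting $k\to\infty$, provided both $X_\ell$ and $X^\epsilon$ have bounded densities relative to $\gamma$. This is clear for $X_\ell$ and for the last $d-1$ coordinates of $X^\epsilon$.

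For the first coordinate, Eq.~\eqref{eq:LT} and Frullani's integral show that $Y^\epsilon$ is distributed as $(Z_1+\sqrt q)^2+V_\epsilon$. Here $V_\epsilon$ is an independent compound Poisson variable with L\'evy density
\[
\sum_{i\ge2}\frac{e^{-y/2}-e^{-y/[2(\delta_i+\epsilon)]}}{2y}\le Ce^{-y/2},
\]
for a constant $C$ depending on $\epsilon$. Apart from an atom at zero, $V_\epsilon$ thus has a density bounded by
\[
e^{-y/2}\sum_{j\ge1}\frac{C^jy^{j-1}}{j!\,(j-1)!}\le Ce^{2\sqrt{Cy}-y/2}.
\]
Convolving gives $p^\epsilon(y;q)\le C'y^{-1/2}e^{-y/3}$. The density of $\pm\sqrt{Y^\epsilon}$ at $t$ is then at most $C'e^{-t^2/3}$, while the first marginal of $\gamma$ is proportional to $e^{-t^2/4}$. This proves Eq.~\eqref{eq:move}.

Finally, Laplace transforms show that $V_\epsilon$ converges in distribution as $\epsilon\to0$, and that the limit of $Y^\epsilon$ is distributed as $Y$. Translation is continuous in $L^1$, so convolution with the fixed density of $(Z_1+\sqrt q)^2$ turns this into $L^1$ convergence.
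\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\pf{1}
Sufficiency follows from Eq.~\eqref{eq:LT}. For necessity, fix $E$ and put $\phi(x)=\mathbb P(T\in E\mid X=x)$. The function $\G\phi$ is unchanged by translations of the blocks other than $\ell$. By injectivity, each such translation preserves $\phi$ almost everywhere. By Fubini's theorem, $\phi$ agrees almost everywhere with a function of block $\ell$ alone, to which the lemmas apply.

Along a sequence $\epsilon\to0$, the functions $\phi_\epsilon$ converge weak-$*$ in $L^\infty(0,\infty)$ to some $g_E$ with $0\le g_E\le1$. Lemma~\ref{lem:move} gives, for every $a$,
\[
\G\phi(a)=\int g_E(y)\,p(y;q)\,dy=\G\K g_E(a).
\]
Hence $\phi=\K g_E$ almost everywhere.

The function $g_E$ is unique up to null sets. To see this, suppose that $g$ is bounded and $\K g=0$ almost everywhere. Averaging over $x_i=\sqrt\epsilon Z_i$ for $i\ge2$ gives $\E{g(y+N_\epsilon)}=0$ for almost every $y>0$. Here $N_\epsilon=W_2+\dots+W_d$ is nonnegative with mean $(d-1)\epsilon$. As $\epsilon\to0$, the left side converges to $g$ locally in $L^1$, so $g=0$.

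Uniqueness and monotone convergence show that $E\mapsto g_E$ is countably additive almost everywhere, with total mass one. The target space is standard Borel, so the usual construction of regular conditional probabilities provides a kernel $R$ with $R(\cdot,E)=g_E$ almost everywhere.

\pf{2}
Here $\delta_d>0$. If $x_d\ne0$, then with positive probability $J_d=1$ and all other Poisson counts vanish. The conditional distribution of $Y$ therefore dominates a measure with positive density on $(\|x\|^2,\infty)$.

Consequently, $\K g_E(x)=0$ forces $g_E=0$ almost everywhere on a half-line, and $\K g_E(x)=1$ forces $g_E=1$ almost everywhere on a half-line. The two cases cannot both occur. For deterministic $T$, the function $\K g_E$ takes only the values $0$ and $1$ almost everywhere. Every event $\{T\in E\}$ thus has probability zero or one, and $T$ is constant.

\pf{3}
The decision of such a test is a phase-free statistic. By statement 1, its power function is that of a test based on $Y$. In a family with monotone likelihood ratio, threshold tests are uniformly most powerful for one-sided hypotheses \cite[Theorem~3.4.1]{LR}. Proposition~\ref{prop:law} completes the argument.

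\pf{4}
Rescale each block so that its largest eigenvalue is one, and let $\K$ act on functions of $(y_1,\dots,y_L)$. Take $\gamma=\N(0,\Omega+I)$. In Lemma~\ref{lem:poly}, $\Pi_k\G\phi$ is now invariant under orthogonal transformations of each block, so it is a polynomial in $(q_1,\dots,q_L)$. The moments $\langle\prod_\ell Y_\ell^{j_\ell}\rangle=\prod_\ell\langle Y_\ell^{j_\ell}\rangle$ span these polynomials, and the lemma follows as before.

In Lemma~\ref{lem:move}, construct $X^\epsilon$ independently in each block. Eq.~\eqref{eq:polyid}, the density bounds, and the $L^1$ convergence all pass to products. The weak-$*$ limit, uniqueness, and kernel construction in statement 1 then apply on $(0,\infty)^L$.
\end{proof}

\section{Joint likelihoods for coupled multipoles}\label{app:joint}

Let $\lambda_\ell$ be the largest eigenvalue of $\Oll$.

\begin{theorem}\label{thm:joint}
Under Eq.~\eqref{eq:model}:
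\begin{enumerate}
\item Suppose $(T_1,\dots,T_L)$ is phase-free for the spectrum, with $\E{T_\ell}=q_\ell$ and finite variances for all $a$. Whenever all $q_\ell>0$,
\begin{equation}\label{eq:CR}
\bigoplus_\ell\frac{\Var T_\ell}{4q_\ell}\,I_{d_\ell}\succeq\Omega .
\end{equation}
Conversely, if $v$ satisfies Eq.~\eqref{eq:LMI}, there are such estimators with $\Var T_\ell=4v_\ell q_\ell+2d_\ell v_\ell^2$.
\item A most informative phase-free statistic for the spectrum exists if and only if $\Omega_{\ell\ell'}=0$ for all $\ell\ne\ell'$.
\end{enumerate}
\end{theorem}

\begin{proof}
\pf{1}
Fix the powers and let $\Sigma$ be the covariance matrix of $T$, which does not depend on the phases. Any vector $w$ can be written blockwise as $w_\ell=t_\ell a_\ell$ with $\|a_\ell\|^2=q_\ell$. For signs $s_\ell=\pm1$, consider the estimator $\sum_\ell s_\ell t_\ell T_\ell$ at the sky $(s_\ell a_\ell)_\ell$. The gradient of its mean there is $2w$, so the Cram\'er--Rao inequality gives
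\[
\sum_{\ell,\ell'}s_\ell s_{\ell'}t_\ell t_{\ell'}\Sigma_{\ell\ell'}\ge4w^T\Omega w .
\]
Averaging over the signs and using $t_\ell^2=\|w_\ell\|^2/q_\ell$ proves Eq.~\eqref{eq:CR}. For the converse, take $D=\bigoplus_\ell v_\ell I$ and $T_\ell=Y_\ell^D-d_\ell v_\ell$.

\pf{2}
Sufficiency is statement 4 of Theorem~\ref{thm:main}. Suppose that a most informative statistic exists. Each $Y_\ell$ is a garbling of it. Performing all these garblings produces a jointly phase-free vector $(\tilde Y_1,\dots,\tilde Y_L)$ in which $\tilde Y_\ell$ is distributed as $Y_\ell$ for every $a$. By injectivity of $\G$, $\tilde Y_\ell$ and $Y_\ell$ also have the same conditional distribution given $X$.

It suffices to prove $\Omega_{21}=0$. Let $e_1,\dots,e_d$ be the eigenbasis of block 1, with $c_i$ and $\delta_i$ as before. We show that $\Omega_{21}e_i=0$ for each $i$.

\emph{Modes with $\delta_i=0$.} Apply Eq.~\eqref{eq:CR} to $\tilde Y_\ell-\tr\Oll$ and let all the powers tend to infinity. By Eq.~\eqref{eq:varY}, $\bigoplus_\ell\lambda_\ell I-\Omega\succeq0$. If $\delta_i=0$, the quadratic form of this matrix vanishes at $e_i$, so $e_i$ lies in its kernel. Hence $\Omega e_i=\lambda_1e_i$, and in particular $\Omega_{21}e_i=0$. This includes $i=1$.

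\emph{Modes with $\delta_i>0$.} Write $x=(t,\xi,\zeta)$, where $t$ is the coordinate along $e_1$, $\xi=(\xi_2,\dots,\xi_d)$ completes block 1, and $\zeta$ contains the other blocks. Let $x_{(\ell)}$ denote block $\ell$, and define
\[
h(x)=\langle\tilde Y_1\tilde Y_2\mid X=x\rangle .
\]
The conditional moments in Proposition~\ref{prop:law} imply, almost everywhere,
\begin{align}
\bigl|h(x)-\|x_{(1)}\|^2\|x_{(2)}\|^2\bigr|&\le C\|\xi\|\,\|x_{(2)}\|,\label{eq:b1}\\
0\le h(x)&\le C\|x_{(1)}\|^{3/2}(1+\|x\|)^3.\label{eq:b2}
\end{align}
The first is the Cauchy--Schwarz bound on the conditional covariance. The second follows from H\"older's inequality, $h\le\langle\tilde Y_1\rangle^{1/2}\langle\tilde Y_1^2\rangle^{1/4}\langle\tilde Y_2^4\rangle^{1/4}$, with all moments conditional on $x$.

The function $\G h$ is invariant under rotations in the plane of $e_1$ and $e_i$. The operator $\G$ commutes with derivatives, and Gaussian integration by parts gives
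\[
(e^Ta)\,\G\psi=\G\bigl[(e^Tx-e^T\Omega\nabla)\psi\bigr]
\]
for any vector $e$. We have $\Omega e_1=\lambda_1e_1$ and $\Omega e_i=c_ie_i+b$, with $b$ in the $\zeta$-space. By injectivity, the rotational invariance becomes the distributional identity
\begin{equation}\label{eq:PDE}
t\,\partial_{\xi_i}h-\xi_i\,\partial_th-\delta_i\,\partial_t\partial_{\xi_i}h+\partial_t\partial_bh=0 ,
\end{equation}
where $\partial_b$ is the derivative along $b$.

Let $\varphi_\epsilon(\xi)$ be the $\N(0,\epsilon I)$ density, and let $\beta(\zeta)$ be smooth with compact support. Define
\begin{align*}
U_\epsilon(t)&=\epsilon^{-1}\int h\,\xi_i\,\varphi_\epsilon\,\beta\,d\xi\,d\zeta,\\
Q_\epsilon(t)&=-\int h\,\varphi_\epsilon\,\partial_b\beta\,d\xi\,d\zeta .
\end{align*}
Put $\sigma=\delta_i+\epsilon$. Testing Eq.~\eqref{eq:PDE} against $\varphi_\epsilon\beta$ gives $tU_\epsilon-\sigma U_\epsilon'+Q_\epsilon'=0$. Thus $\Theta_\epsilon=\sigma U_\epsilon-Q_\epsilon$ has a locally absolutely continuous version, and
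\[
\Theta_\epsilon'=t(\Theta_\epsilon+Q_\epsilon)/\sigma .
\]
Since $\Theta_\epsilon$ grows at most polynomially, multiplying by $e^{-t^2/2\sigma}$ and integrating yields
\begin{equation}\label{eq:Theta}
\Theta_\epsilon(0)=-\int_0^\infty\frac t\sigma\,e^{-t^2/2\sigma}\,Q_\epsilon(t)\,dt .
\end{equation}

Now let $\epsilon\to0$. By Eq.~\eqref{eq:b2}, $U_\epsilon=O(\epsilon^{1/4})$ and $Q_\epsilon=O(\epsilon^{3/4})$ uniformly for almost every $|t|\le\sqrt\epsilon$. The left side of Eq.~\eqref{eq:Theta} therefore tends to zero. By Eq.~\eqref{eq:b1} and an integration by parts,
\[
Q_\epsilon(t)=2t^2\Lambda+O(\sqrt\epsilon),\quad \Lambda=\int x_{(2)}^T\Omega_{21}e_i\;\beta(\zeta)\,d\zeta,
\]
uniformly for almost every $t$. The right side therefore tends to $-4\delta_i\Lambda$. Hence $\Lambda=0$ for every $\beta$, which means $\Omega_{21}e_i=0$.
\end{proof}

\section{Comparison with segment averages}\label{app:seg}

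Let $X^{(s)}\sim\N(a,\Omega^{(s)})$, $s=1,\dots,S$, be independent segment maps, so that $\Omega^{-1}=\sum_s(\Omega^{(s)})^{-1}$. Write $B_s=\Omega^{(s)}_{\ell\ell}$. For deterministic weights $\omega_s$ with sum one, put
\[
\bar q=\sum_s\omega_s\bigl(\|X^{(s)}_\ell\|^2-\tr B_s\bigr),\qquad S_{\rm eff}=\Bigl(\sum_s\omega_s^2\Bigr)^{-1}.
\]
Equal weights give $S_{\rm eff}=S$.

\begin{proposition}
In both the real and the complex model,
\begin{align*}
\max_{\|a_\ell\|^2=q}\Var\bar q&\ge4\lambda q+2S_{\rm eff}\tr\Oll^2,\\
\Var Y_\ell&\le4\lambda q+2\sqrt{2\ell+1}\,\tr\Oll^2 .
\end{align*}
\end{proposition}

\begin{proof}
Let $\bar B=\sum_s\omega_s^2B_s$. By Eq.~\eqref{eq:varX},
\[
\Var\bar q=4a_\ell^T\bar Ba_\ell+2\sum_s\omega_s^2\tr B_s^2 .
\]
The matrix $\bar B$ is the covariance of a linear unbiased estimator of $a_\ell$, so $\bar B\succeq\Oll$ by the Gauss--Markov theorem. The Cauchy--Schwarz inequality gives
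\[
\sum_s\omega_s^2\tr B_s^2\ge S_{\rm eff}\tr\bar B^2\ge S_{\rm eff}\tr\Oll^2 ,
\]
and the first bound follows.

For the second, let $n=2\ell+1$ and, in the complex model, keep one eigenvalue from each pair. Sum the inequalities
\[
2\lambda c_i\le(1+\sqrt n)c_i^2+\frac{\lambda^2}{1+\sqrt n}
\]
over $2\le i\le n$, and add $2\lambda c_1=2\lambda^2$. This gives $2\lambda\sum_ic_i\le(1+\sqrt n)\sum_ic_i^2$. Substitution into Eq.~\eqref{eq:varY} completes the proof.
\end{proof}

\end{document}
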